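# Sharp Finite-Sample False Discovery Rate Control for Data-Driven Monotone Rankings in High-Dimensional Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

False discovery rate (FDR) procedures for high-dimensional mediation analysis usually learn a ranking of the hypotheses and then choose a cutoff from the same data. For the AMDP procedure of Ding and Zhu, FDR control has been established asymptotically, under the condition that the ranking consistently estimates the local FDR. In this paper, we prove a finite-sample bound for every monotone ranking, however it depends on the data, and show that the bound is sharp. With $J$ mediators in $D$ classes, independence within each class, and at least $r$ discoveries, the worst-case excess FDR has order
$$
x^{1/2}\log^{3/4}(e/x),\qquad x=\min\{1,\ D\log(eJ/r)/r\},
$$
for all $r$ up to a constant fraction of $J$. Hence AMDP is asymptotically valid for all monotone rankings exactly when $r\gg D\log(J/D)$. We also construct a distribution-free correction, of optimal order, that gives exact FDR control in finite samples.

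## 1 Introduction

Genome-wide mediation studies ask which of many molecular markers carry the effect of an exposure to an outcome. Each marker supplies two p-values, one for each path, and is inactive if either path is absent. An FDR procedure must order these pairs and decide where to stop. The best order depends on unknown distributions, so it has to be learned.

Several procedures account for the composite null. JS-mixture [4] and DACT [14] estimate the proportions of the three null types. MLFDR [17] fits a Gaussian mixture, and more recent methods use adaptive screening [19] or a direct estimate of the type I error [13]. Their guarantees are asymptotic. The joint mirror procedure [5] is valid in finite samples. However, it requires independent null pairs, hides part of the data from the ranking as in [10], and counts doubly null mediators twice.

AMDP, due to Ding and Zhu [6], ranks by an estimated local FDR and counts false discoveries by inclusion–exclusion over three mirror regions, in the spirit of [1]. Their Theorem 2 gives $\limsup\mathrm{FDR}\le\alpha$ as the sample size $n$ and the number of mediators $J$ diverge. It assumes that the local FDR is consistently estimated and has a continuous distribution, that the level is attainable at a fixed threshold, and that non-null p-values leave $[1/2,1]$ in the limit. It gives no rate and does not cover a ranking that is misspecified or overfitted.

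We show that a shape constraint, which the analyst can enforce, replaces consistency. Our contributions are as follows.

- We bound the false discovery proportion (FDP) and the FDR of the unmodified AMDP selection rule in finite samples, for every monotone ranking (Theorem 1). Signals may be sparse, weak and heterogeneous, and mediators may be locally dependent. Other rankings are covered through an observable extra term.
- We prove a matching lower bound, including the logarithmic factors (Theorem 2). It identifies the number of discoveries that is necessary and sufficient for uniform validity.
- We give a calibrated rule with exact FDR control, whose margin has the smallest possible order (Theorem 3).

Section 2 states the results and Section 3 concludes. The appendix contains comparisons, a discussion of the assumptions, and all proofs.

## 2 Methodology and main results

### 2.1 Problem setup

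For $j=1,\dots,J$, let $p_{1j}$ and $p_{2j}$ be p-values for the exposure–mediator effect $\alpha_j$ and the mediator–outcome effect $\beta_j$. Mediator $j$ is null if $\alpha_j\beta_j=0$. The effects are fixed; in a mixture model we condition on the null or non-null status of each path.

**Assumption 1.** For each $j$, $p_{1j}$ and $p_{2j}$ are independent, and the p-value of a zero effect is uniform on $[0,1]$.

**Assumption 2.** For the p-value $p_{ij}$ of each nonzero effect, there is $c_{ij}\ge0$ such that $\mathbb P(p_{ij}\in E)\ge c_{ij}|E|$ for all Borel $E\subset[0,1/2)$ and $\mathbb P(p_{ij}\in E)\le c_{ij}|E|$ for all Borel $E\subset[1/2,1]$.

**Assumption 3.** The mediators are partitioned into $D$ fixed nonempty classes, of sizes $m_1,\dots,m_D$, and the pairs within each class are mutually independent.

Every nonincreasing density satisfies Assumption 2. Dependence between classes is unrestricted, so Assumption 3 covers independent blocks of size at most $D$ and $(D-1)$-dependent sequences.

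### 2.2 The ranking step

Fold each pair into $\Omega=[0,1/2]^2$ by setting
$$
u_j=\big(p_{1j}\wedge(1-p_{1j}),\ p_{2j}\wedge(1-p_{2j})\big).
$$
Fix Borel scores $\phi_1,\phi_2:[0,1/2]\to\mathbb R$, by default the identity. Write $u\preceq v$ if $\phi_i(u^{(i)})\le\phi_i(v^{(i)})$ for $i=1,2$. A set $S\subset\Omega$ is a *lower set* if $u\preceq v\in S$ implies $u\in S$, and $\mathcal L$ denotes the class of lower sets.

A ranking is a function $\widehat T:\Omega\to\mathbb R$, which may depend on all the data in any way. It is *monotone* if its sublevel sets belong to $\mathcal L$. A bounded estimate of the local FDR becomes monotone when it is replaced by $v\mapsto\sup_{u\preceq v}\widehat T(u)$. For a general region $S$, we measure the departure from monotonicity by
$$
\Gamma(S)=\min_{S'\in\mathcal L}\#\{j:u_j\in S\triangle S'\}.
$$

### 2.3 The selection step

Call a p-value *small* if it is below $1/2$ and *large* otherwise. Among the mediators with $u_j\in S$, let $R(S)$, $A(S)$ and $B(S)$ count those with two, one and zero small p-values, respectively. The mediators counted by $R(S)$ are rejected, and $V(S)$ of them are null. Put $\mathrm{FDP}(S)=V(S)/(R(S)\vee1)$.

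The AMDP estimate of $V(S)$ is $\widehat V(S)=A(S)-B(S)$. At level $\alpha\in(0,1)$, AMDP selects the sublevel set $\widehat S$ of $\widehat T$ with the most rejections subject to
$$
\widehat V(\widehat S)\le\alpha R(\widehat S).\tag{1}
$$
We write $R$, $\Gamma$ and FDP for the values at $\widehat S$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. For $1\le r\le J$, define
$$
x(r)=\min\Big\{1,\frac{D\log(eJ/r)}{r}\Big\},\qquad
\omega(r)=x(r)^{1/2}\log^{3/4}\frac{e}{x(r)}.\tag{2}
$$

**Theorem 1.** *There is a universal constant $C$ such that the following holds under Assumptions 1–3. For every data-dependent region $\widehat S$ satisfying (1), every $r\in[1,J]$ and every $t\ge1$,*
$$
\mathbb P\Big(R\ge r,\ \ \mathrm{FDP}>\alpha+\frac{4\Gamma}{R}+Ct\,\omega(r)\Big)\le\Big(\frac{D}{eJ}\Big)^{t}.\tag{3}
$$
*In particular, AMDP with any monotone ranking satisfies*
$$
\mathrm{FDR}\le\alpha+2C\omega(r)+\mathbb P(0<R<r).\tag{4}
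$$

**Remark 1.** The ranking need not converge to anything, and the procedure does not need to know $D$. Some restriction on the region is unavoidable. Under the global null with independent pairs, the region consisting of the folded points of the pairs with two small p-values satisfies (1). It has FDP equal to one whenever it is nonempty.

The next theorem shows that $\omega(r)$ cannot be improved. The worst case is reached by a natural rule, namely choosing the monotone region with the most discoveries.

**Theorem 2.** *Use the identity scores and fix $\alpha\in(0,1)$. There are $c>0$ and $J_0$, depending only on $\alpha$, such that whenever $J/D\ge J_0$ and $1\le r\le cJ$, some model satisfying Assumptions 1–3 has the following property. For each $b\in[0,c\,r\omega(r)]$, the lower set that maximizes $R(S)$ subject to*
$$
\widehat V(S)+b\le\alpha R(S)\tag{5}
$$
*has $R\ge r$ almost surely and $\mathrm{FDR}\ge\alpha+c\,\omega(r)$.*

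For $b=0$, this maximizer $\widehat S$ gives the rejections of AMDP with the monotone ranking $1-\mathbb I_{\widehat S}$. Let $\mathcal E(J,D,r)$ be the supremum of $\mathrm{FDR}-\alpha$ over all models satisfying Assumptions 1–3 and all monotone rankings for which AMDP makes at least $r$ discoveries almost surely.

**Corollary 1.** *In the setting of Theorem 2,*
$$
c\,\omega(r)\le\mathcal E(J,D,r)\le2C\,\omega(r).
$$
*As $J/D\to\infty$, we have $\mathcal E(J,D,r)\to0$ if and only if $r/\{D\log(J/D)\}\to\infty$.*

Table 1: The worst-case excess FDR for independent mediators.

| Discoveries | Order of $\mathcal E(J,1,r)$ |
|---|---|
| $r\asymp J$, with $r\le cJ$ | $J^{-1/2}(\log J)^{3/4}$ |
| $r=J^{\rho}$, with $0<\rho<1$ | $r^{-1/2}(\log J)^{5/4}$ |
| $r=O(\log J)$ | $1$ |

### 2.4 Calibration for exact FDR control

The excess can be removed using a reference experiment with no unknown parameters. Take $m$ independent uniform points in the unit square, with independent fair signs. For $\lambda\in(0,1]$, let
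$$
H_m(\lambda)=\max_S\{N_+(S)-(1+\lambda)N_-(S)\},\tag{6}
$$
where $N_\pm(S)$ count the points of each sign in $S$, and $S$ ranges over the lower sets for the coordinatewise order.

Let $\Lambda=\{2^{-k}:k=0,\dots,\lceil\log_2(J/D)\rceil\}$. For $\delta\in(0,\alpha)$, define
$$
b_\lambda=\inf_{\theta>0}\frac2\theta\Big\{\sum_{d=1}^D\log\mathbb E e^{\theta H_{m_d}(\lambda)}+D\log\frac{|\Lambda|}{\delta}\Big\},\qquad
M(a)=\min_{\lambda\in\Lambda}(\lambda a+b_\lambda).
$$
The calibrated estimate is $\overline V(S)=\widehat V(S)+M(A(S))$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) With probability at least $1-\delta$, we have $V(S)\le\overline V(S)$ for all $S\in\mathcal L$. Consequently, every data-dependent lower set that is empty or satisfies $\overline V(S)\le(\alpha-\delta)R(S)$ has*
$$
\mathbb P(\mathrm{FDP}>\alpha)\le\delta\qquad\text{and}\qquad\mathrm{FDR}\le\alpha.
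$$

*(ii) If $\delta=D/(eJ)$, then every $S$ with $R(S)\ge1$ and $x(R(S))<1$ satisfies, for a universal constant $C$,*
$$
\delta+\frac{M(A(S))}{R(S)}\le C\max\Big\{1,\frac{A(S)}{R(S)}\Big\}\,\omega(R(S)).
$$

By Theorem 2, an offset of smaller order than $r\omega(r)$ does not restore FDR control. The next result shows that, above the threshold of Corollary 1, the correction has no first-order cost.

**Corollary 2.** *Consider a sequence of models satisfying Assumptions 1–3, and deterministic lower sets $S_J$ with $r_J=\mathbb ER(S_J)$. Suppose that $r_J/\{D\log(eJ/D)\}\to\infty$ and $\mathbb E\widehat V(S_J)\le\alpha' r_J$ for a fixed $\alpha'<\alpha$. Take $\delta=D/(eJ)$. With probability tending to one, the rule that maximizes $R(S)$ under the constraint in Theorem 3(i) makes at least $R(S_J)$ discoveries.*

**Remark 2.** When active mediators have two small p-values, $\mathbb E\widehat V=\mathbb EV$. The set $S_J$ may then be the oracle local FDR region of [6, Theorem 1] at level $\alpha'$, provided that this region belongs to $\mathcal L$. No density estimate or bandwidth is needed to match its number of discoveries.

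**Remark 3.** Calibration can also be done by simulation. For each $d$ and $\lambda$, draw $K\ge2D|\Lambda|/\delta$ independent copies of $H_{m_d}(\lambda)$. Part (i) remains valid if $b_\lambda$ is twice the sum over $d$ of the largest copies.

## 3 Discussion

We have determined, up to constants, the price of learning a monotone ranking from the same data that AMDP uses for selection. The price vanishes once the discoveries far outnumber $D\log(J/D)$, and a distribution-free margin of the same order removes it in finite samples. Our results concern the worst case, and a stable ranking may behave better. We have not optimized the constants or studied the margin numerically. Dependence through a factor shared by all mediators is not usefully covered, since it generally forces $D=J$.

# Appendix

## A Comparison with existing methods

**The asymptotic theory of AMDP.** Consider independent pairs from the four-group density
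$$
f=\pi_{00}+\pi_{10}f_1(p^{(1)})+\pi_{01}f_2(p^{(2)})+\pi_{11}f_1(p^{(1)})f_2(p^{(2)}).
$$
The posterior odds of mediation, $\pi_{11}f_1f_2/(\pi_{00}+\pi_{10}f_1+\pi_{01}f_2)$, are nondecreasing in the values of $f_1$ and $f_2$. Thus the local FDR is monotone for the scores $\phi_i=-f_i$. It is also monotone for the identity scores when the $f_i$ are nonincreasing.

If $\sup|\widehat T-\mathrm{fdr}|\le\varepsilon$ and $\widehat S=\{\widehat T\le\zeta\}$, then
$$
\Gamma\le\#\{j:|\mathrm{fdr}(u_j)-\zeta|\le\varepsilon\}.
$$
Uniform consistency and equicontinuous distribution functions of $\mathrm{fdr}(u_j)$ therefore give $\Gamma=o_p(J)$. When $R$ has order $J$, (3) then recovers the conclusion of [6, Theorem 2], even if $\widehat T$ is not monotone.

Removing consistency matters in this model. The argument in [6, Appendix E.2.1] estimates $f$ by a product of marginal densities. The true product differs from $f$ by
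$$
(\pi_{00}\pi_{11}-\pi_{01}\pi_{10})(f_1-1)(f_2-1),
$$
and the coefficient is nonzero in all six scenarios of their Table A1.

**Finite-sample methods.** The joint mirror procedure [5] uses $1+A(S)$ in place of $\widehat V(S)$. When all non-null p-values are small, the mean of $A(S)$ exceeds $\mathbb EV(S)$ by the expected number of doubly null rejections. Theorem 3 avoids this bias, permits dependence between mediators, and lets the ranking see all the data. On the other hand, [5] allows conservative null p-values and non-monotone regions, and it needs only an offset of one. Neither guarantee contains the other.

**Classes of regions.** Chi [2] studies nested regions for multivariate p-values, and Liu and Lin [13] use cubes. Zhao and Nguyen [20] maximize discoveries over rectangles, with an asymptotic guarantee; this is the closest precedent for the rule in Corollary 2. Katsevich and Ramdas [9] give simultaneous FDP bounds along a path of rejection sets. Our bounds hold over all lower sets, a class of infinite VC dimension.

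## B Discussion on Assumptions 1–3

Assumption 1 is the usual working model for large-scale mediation testing [4, 13, 14]. It is stronger than the bare symmetry condition in [6], which is justified there through uniformity of the null p-values.

Assumption 2 involves no limit in $n$, and it allows a different alternative for every mediator. It holds with $c_{ij}=0$ if non-null p-values are always small, which is the limiting situation in [6].

For continuous p-values, Assumption 2 can be dropped at an explicit cost. Reflect every large non-null p-value about $1/2$, and let $Q$ be the number of pairs altered. The new data satisfy Assumptions 1–3, and each maximum in (A.3) below changes by at most $3Q$. Hence (3) holds with $4\Gamma+6Q$ in place of $4\Gamma$. If non-null p-values are small with probability tending to one uniformly, then $Q=o_p(J)$.

Assumption 3 holds whenever the pairs have a dependency graph of maximum degree less than $D$: colour the graph with $D$ colours.

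## C Proofs

Unless stated otherwise, $C$ denotes a universal constant that may change between occurrences. We use two published results.

**Up-right matching** [3, 11, 16, 18]. Take $k$ independent uniform points in the unit square with independent fair signs, and match minus points to plus points lying above and to their right. A maximum matching leaves an expected number of unmatched points of order
$$
\psi(k)=k^{1/2}\log^{3/4}(e+k).
$$
Let $G_k$ be the largest sum of signs over a lower set. By Hall's theorem, $G_k$ is the number of unmatched plus points, whose mean is half that of the total. Thus, for a universal $c_0>0$,
$$
c_0\psi(k)\le\mathbb EG_k\le C\psi(k),\qquad k\ge0.\tag{A.1}
$$

**Bounded differences** [15]. If changing any one of $k$ independent arguments changes a function $F$ by at most $2$, then $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2k/2}$. In particular,
$$
\mathbb Ee^{\theta G_k}\le\exp(\theta\,\mathbb EG_k+\theta^2k/2).\tag{A.2}
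$$

We also borrow three devices. The variable (6) is an offset supremum in the sense of [12]. Dyadic decompositions are familiar from isotonic regression; see [7]. Combining independent classes by Hölder's inequality follows [8].

### C.1 Proof of Theorem 1

For $\lambda\in(0,1]$, define the nonnegative variables
$$
Z=\max_{S\in\mathcal L}\{V(S)+B(S)-(1+\lambda)A(S)\},\qquad
Z'=\max_{S\in\mathcal L}\{B(S)-(1+\lambda)R(S)\}.\tag{A.3}
$$
We first compare them with the reference experiment and then bound that experiment.

#### C.1.1 Reduction to the reference experiment

**Lemma 1.** *Consider at most $m$ independent marked points $(u_j,\sigma_j)\in\Omega\times\{-1,0,1\}$, and let $\mu_j^\pm=\mathbb P(\sigma_j=\pm1,\ u_j\in\cdot)$. Suppose that*
$$
\mu_j^+\le\nu_j\le\mu_j^-,
$$
*where $\nu_j=\mathrm{Leb}\otimes\rho_j$ is a product measure of mass $\|\nu_j\|\le1/2$. Then*
$$
\max_{S\in\mathcal L}\sum_{j:u_j\in S}\{\mathbb I(\sigma_j=1)-(1+\lambda)\mathbb I(\sigma_j=-1)\}
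$$
*is stochastically dominated by $H_m(\lambda)$. The same holds if every $\nu_j$ has the form $\rho_j\otimes\mathrm{Leb}$.*

*Proof of Lemma 1.* We modify each marked point independently. First, retain a minus mark with probability $(d\nu_j/d\mu_j^-)(u_j)$, and otherwise change it to zero. The mark is now zero with probability
$$
1-\|\nu_j\|-\|\mu_j^+\|\ge\|\nu_j\|-\|\mu_j^+\|.
$$
Second, on a sub-event of the zero mark having probability $\|\nu_j\|-\|\mu_j^+\|$, substitute a plus point drawn from the normalization of $\nu_j-\mu_j^+$. Neither step decreases the sum for any $S$. Afterwards, the plus and minus measures both equal $\nu_j$.

Condition on the set of indices with nonzero marks, of size $k\le m$, and on their second coordinates. The first coordinates are then independent and uniform, and the signs are fair and independent of them and of each other.

List these points by increasing $\phi_2(u_j^{(2)})$, breaking ties by index. Let $\xi_j$ be the randomized probability integral transform of $\phi_1(u_j^{(1)})$. The $\xi_j$ are independent uniforms. Almost surely, if $i$ is listed before $j$ and $\xi_i\le\xi_j$, then $u_i\preceq u_j$. Hence every $S\in\mathcal L$ picks out a subset that is downward closed in list position and $\xi$.

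This signed partial order has the law of the $k$ lowest points in the reference experiment. A downward closed subset of those $k$ points is also downward closed among all $m$ points, which proves the claim. □

**Lemma 2.** *Under Assumptions 1–3,*
$$
Z\le\sum_{d=1}^D(Z_{d1}+Z_{d2}),\qquad Z'\le\sum_{d=1}^DZ_{d3},
$$
*where each $Z_{di}$ is stochastically dominated by $H_{m_d}(\lambda)$.*

*Proof of Lemma 2.* Let $\mu^{\rm s}_{ij}$ and $\mu^{\rm l}_{ij}$ be the laws of $u_j^{(i)}$ restricted to the events that $p_{ij}$ is small and large. Both equal Lebesgue measure on $[0,1/2]$ for a zero effect, in which case we set $c_{ij}=1$. For every $i,j$,
$$
\mu^{\rm l}_{ij}\le c_{ij}\,\mathrm{Leb}\le\mu^{\rm s}_{ij}.\tag{A.4}
$$
It follows that $c_{ij}\le2$ and $\|\mu^{\rm l}_{ij}\|\le1/2$.

To represent $Z$, give mark $-1$ to pairs with exactly one small p-value. Give mark $+1$ to pairs with two large p-values and to null pairs with two small p-values. All other marks are zero. We consider three cases.

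**Case 1** $\alpha_j=0$. Here $\mu_j^+=\mu_j^-=\mathrm{Leb}\otimes(\mu^{\rm s}_{2j}+\mu^{\rm l}_{2j})$, which has mass $1/2$.

**Case 2** $\alpha_j\beta_j\ne0$. By (A.4),
$$
\mu_j^+=\mu^{\rm l}_{1j}\otimes\mu^{\rm l}_{2j}
\le\mathrm{Leb}\otimes(c_{1j}\mu^{\rm l}_{2j})
\le\mu^{\rm s}_{1j}\otimes\mu^{\rm l}_{2j}\le\mu_j^-.
$$
The second measure in this chain has mass at most $1/2$.

**Case 3** $\alpha_j\ne0$ and $\beta_j=0$. This is Case 1 with the coordinates exchanged.

Within class $d$, apply Lemma 1 once to Cases 1–2 together and once to Case 3. Since the maximum of a sum is at most the sum of the maxima, the bound for $Z$ follows.

For $Z'$, give mark $+1$ to pairs with two large p-values and $-1$ to pairs with two small p-values. By (A.4), every $j$ satisfies
$$
\mu^{\rm l}_{1j}\otimes\mu^{\rm l}_{2j}\le\mathrm{Leb}\otimes(c_{1j}\mu^{\rm l}_{2j})\le\mu^{\rm s}_{1j}\otimes\mu^{\rm s}_{2j}.
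$$
Thus Lemma 1 applies to each whole class. □

#### C.1.2 An exponential bound for the reference experiment

**Proposition 1.** *Let $n_\lambda=\lambda^{-2}\log^{3/2}(e/\lambda)$. For all $m\ge1$ and $\lambda\in(0,1]$,*
$$
\log\mathbb E\exp\{\lambda H_m(\lambda)/108\}\le C\lambda^2n_\lambda\log(e+m/n_\lambda).
$$

*Proof of Proposition 1.* Put $X=N_+-N_-$, $N=N_++N_-$, $\gamma=\lambda/3$ and $\theta=\gamma/8$. The identity
$$
N_+-(1+\lambda)N_-=(1+\lambda/2)\Big(X-\frac{\lambda}{2+\lambda}N\Big)
$$
gives
$$
H_m(\lambda)\le\tfrac32\max_S\{X(S)-\gamma N(S)\}.\tag{A.5}
$$

Only the order relations and the signs matter. We may therefore use the $m$ lowest points of a unit-rate Poisson process on $(0,1]\times(0,\infty)$, with independent fair signs. Call this set $\mathcal P$.

Let $\ell\ge0$ be the least integer with $m2^{-\ell}\le n_\lambda$, so that $\ell+1\le C\log(e+m/n_\lambda)$. Column $i\ge1$ consists of the Poisson points with abscissa in $(2^{-i},2^{-i+1}]$. Define the following quantities.

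- $G_{i,k}$ is the largest sum of signs over a downward closed subset of the $k$ lowest points of column $i$.
- $K_{i,k}$ is the number of points of column $i+1$ that are lower than the $k$th lowest point of column $i$, with $K_{i,0}=0$.
- $Y_i=\sup_{k\ge0}(G_{i,k}-\gamma K_{i,k})$ for $1\le i\le\ell$.
- $Y_0$ is the largest sum of signs over a downward closed subset of the points of $\mathcal P$ with abscissa at most $2^{-\ell}$.

Let $S\subset\mathcal P$ be downward closed. Let $k_i$ be the height rank, within column $i$, of the highest point of $S$ in that column, with $k_i=0$ if there is none. Column $i$ contributes at most $G_{i,k_i}$ to $X(S)$. Moreover, all $K_{i,k_i}$ points counted in column $i+1$ belong to $S$. Therefore $N(S)\ge\sum_{i=1}^{\ell}K_{i,k_i}$, and
$$
X(S)-\gamma N(S)\le Y_0+\sum_{i=1}^\ell Y_i.\tag{A.6}
$$

Set $\eta=\sup_{k\ge0}(\mathbb EG_k-\gamma k/8)$. The function $\psi(k)/k$ is decreasing, and $\log(e+n_\lambda)\le C\log(e/\lambda)$. Hence (A.1) gives $\mathbb EG_k\le\gamma k/8$ for $k\ge C'n_\lambda$, where $C'$ is a sufficiently large universal constant. It follows that
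$$
\eta\le C\psi(C'n_\lambda)\le C\lambda n_\lambda.
$$

The variable $G_{i,k}$ depends only on abscissae and signs, listed in order of height, whereas $K_{i,k}$ depends only on heights. They are thus independent, and $G_{i,k}$ has the law of $G_k$. Column $i$ is twice as wide as column $i+1$, so $K_{i,k}$ is a sum of $k$ independent geometric variables with masses $(2/3)(1/3)^q$, $q\ge0$. Since $(3-e^{-z})/2\ge e^{z/4}$ on $[0,1]$,
$$
\mathbb Ee^{-\theta\gamma K_{i,k}}=\Big(\frac{2}{3-e^{-\theta\gamma}}\Big)^k\le e^{-\theta\gamma k/4}.
$$
Combining this with (A.2), we obtain
$$
\begin{aligned}
\mathbb Ee^{\theta Y_i}
&\le\sum_{k\ge0}\exp\Big(\theta\eta+\frac{\theta\gamma k}{8}+\frac{\theta^2k}{2}-\frac{\theta\gamma k}{4}\Big)\\
&=e^{\theta\eta}\sum_{k\ge0}e^{-\gamma^2k/128}
\le\frac{256}{\gamma^2}\,e^{\theta\eta}\le e^{C\lambda^2n_\lambda}.
\end{aligned}\tag{A.7}
$$
The last step uses $\lambda^2n_\lambda\ge\log(e/\lambda)$.

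The number $N_0$ of points entering $Y_0$ is binomial with mean at most $n_\lambda$. Given $N_0=k$, the variable $Y_0$ has the law of $G_k$. Thus (A.2) also gives
$$
\mathbb Ee^{\theta Y_0}\le e^{\theta\eta}\,\mathbb Ee^{\gamma^2N_0/32}
\le\exp\{\theta\eta+n_\lambda(e^{\gamma^2/32}-1)\}\le e^{C\lambda^2n_\lambda}.\tag{A.8}
$$

For $i\ge1$, $Y_i$ involves only columns $i$ and $i+1$. The odd-indexed variables are therefore mutually independent, and so are the even-indexed ones with $i\ge2$. Hölder's inequality, applied to these two sums and $Y_0$, yields
$$
\mathbb E\exp\Big(\frac\theta3\sum_{i=0}^\ell Y_i\Big)\le e^{C(\ell+1)\lambda^2n_\lambda}.
$$
Since $\theta/3=\lambda/72$, the proposition follows from (A.5) and (A.6). □

#### C.1.3 Completion of the proof

Write $g(z)=z^{1/2}\log^{3/4}(e/z)$ for $z\in(0,1]$. This function increases on $(0,e^{-1/2}]$ and lies between $1$ and $2$ on $[e^{-1/2},1]$. Consequently,
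$$
z^{1/2}\le g(z)\le2,\qquad
g(z')\ge\tfrac12\kappa^{1/2}g(z)\quad\text{if }\kappa z\le z'\le1,\ 0<\kappa\le1.\tag{A.9}
$$

Fix $r$, and abbreviate $L=\log(eJ/r)$, $x=x(r)$ and $\omega=g(x)$. If $x=1$, then (3) is trivial for $C\ge1$. Suppose that $x=DL/r<1$.

Let $\lambda$ be the largest number $2^{-k}$, $k\ge0$, not exceeding $\omega$. Then $\omega/2\le\lambda\le\omega$. Since $x^{1/2}/2\le\lambda\le\min\{1,Cx^{1/4}\}$, we have $\log(e/\lambda)\asymp\log(e/x)$, and hence $n_\lambda\asymp1/x$. Proposition 1 and Jensen's inequality give
$$
\frac1D\sum_{d=1}^D\log\mathbb Ee^{\lambda H_{m_d}(\lambda)/108}
\le\frac{C\lambda^2}{x}\log\Big(e+\frac{CJL}{r}\Big)\le\frac{C_1\lambda^2r}{D},\tag{A.10}
$$
where the last step uses $J/r\le e^L$ and $L\ge1$. Also,
$$
\log(eJ/D)=L+\log L+\log(1/x)\le2L\log(e/x),
$$
so that
$$
\frac{4\lambda^2r}{D}\ge\frac{\omega^2r}{D}=L\log^{3/2}(e/x)\ge\frac12\log\frac{eJ}{D}.\tag{A.11}
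$$

Apply Hölder's inequality to the $3D$ variables in Lemma 2. By (A.10),
$$
\log\mathbb E\exp\Big\{\frac{\lambda(Z+Z')}{324D}\Big\}\le\frac{C_1\lambda^2r}{D}.
$$
Markov's inequality and (A.11) now yield
$$
\mathbb P\{Z+Z'>324(C_1+8t)\lambda r\}\le e^{-8t\lambda^2r/D}\le\Big(\frac D{eJ}\Big)^t.\tag{A.12}
$$

Each mediator contributes at most $2$ in absolute value to either expression in (A.3). Comparing $\widehat S$ with a nearest lower set, we find that, at $\widehat S$,
$$
V+B-(1+\lambda)A\le Z+2\Gamma,\qquad B\le2R+Z'+2\Gamma.
$$
By (1), $A\le\alpha R+B\le3R+Z'+2\Gamma$. Therefore
$$
V\le(A-B)+\lambda A+Z+2\Gamma\le\alpha R+3\lambda R+Z+Z'+4\Gamma.
$$
Divide by $R\ge r$, and use (A.12) and $\lambda\le\omega$, to obtain (3).

For a monotone ranking, $\Gamma=0$. Integrating (3) over $t$ gives $\mathbb E[(\mathrm{FDP}-\alpha)_+;R\ge r]\le2C\omega$, which implies (4). □

### C.2 Proof of Theorem 2

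All constants in this proof may depend on $\alpha$. We first take $c$ small, then a number $s_*\ge1$ large, and finally $J_0$ large.

We may assume that $r\ge Ds_*$. Indeed, for large $J_0$ we have $Ds_*\le cJ$, and $x(r)=1$ for all $r\le Ds_*$. The result at $Ds_*$ then implies the result at every smaller $r$. As before, write $L=\log(eJ/r)$ and $\omega=\omega(r)$.

#### C.2.1 The model

Set
$$
m=\lfloor(J-r)/D\rfloor,\qquad s=J/D-m,\qquad v_0=\frac{\alpha s}{1-\alpha}.
$$
For small $c$ and large $s_*$,
$$
r/D\le s\le2r/D,\qquad m\ge J/(2D),\qquad b/D\le\alpha s/8,\qquad v_0\ge4.
$$
Draw $m$ independent uniform pairs and repeat each one $D$ times. These form the null mediators, with both effects zero. The other $Ds$ mediators are active and have p-values $(0,0)$. Assumptions 1–3 hold when the copies are placed in different classes.

Rescale $\Omega$ to the unit square. Give a distinct null point the sign $-1$ if exactly one of its p-values is small, and $+1$ otherwise. The locations are uniform, and the signs are fair and independent of them.

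Among the distinct null points in $S$, let $X(S)$ be the sum of the signs, and let $v(S)$ be the number with two small p-values. A nonempty lower set has
$$
R=D(s+v),\qquad\widehat V=D(v-X),\qquad\mathrm{FDP}=\frac{v}{s+v}.
$$
Thus (5) becomes
$$
(1-\alpha)v(S)\le\alpha s+X(S)-b/D.\tag{A.13}
$$
The set $\{(0,0)\}$ satisfies (A.13) almost surely, so the maximizer has $R\ge Ds\ge r$. In this model, maximizing $R$ also maximizes the FDP. It therefore suffices to construct one feasible set with a large FDP.

#### C.2.2 A family of lower sets

Put $w_0=16v_0/m$ and $\ell=\lfloor\log_2(1/w_0)\rfloor$. Since $1/w_0\ge(1-\alpha)J/(64r)$, a small $c$ ensures that $\ell\ge\max\{1,L/2\}$. For $0\le i\le\ell$, let
$$
w_i=2^iw_0,\qquad h_i=\frac{2^{-i}}{64(\ell+1)}.
$$
For $1\le i\le\ell$ and $h\in[h_0,1]$, define
$$
Q_i=(w_{i-1},w_i]\times(h_i,h_{i-1}],\qquad
F_h=\big([0,w_0]\times[0,h]\big)\cup\bigcup_{i=1}^\ell\big([0,w_i]\times[0,h_i]\big).
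$$
The blocks $Q_i$ are disjoint from each other and from $F_h$. Each contains on average $\bar n=v_0/\{8(\ell+1)\}$ distinct null points.

Let $U_i$ maximize $X$ among the relative lower sets of $Q_i$, and put
$$
S_h=F_h\cup\bigcup_{i=1}^\ell U_i,\qquad Y=\sum_{i=1}^\ell X(U_i),\qquad W=\sup_h|X(F_h)|.
$$
A point lying below and to the left of a point of $Q_i$ belongs to $Q_i$ or to $F_h$. Hence $S_h$ is a lower set, and $X(S_h)\ge Y-W$.

Let $N_0$ count the distinct null points in $F_{h_0}\cup\bigcup_iQ_i$. This set has area $w_0h_0(\ell+1)$, so $\mathbb EN_0=v_0/4$. Clearly $0\le Y\le N_0$. The sets $F_h$ are nested, so Doob's inequality, applied conditionally on the locations, gives
$$
\mathbb EW^2\le4(16v_0+v_0/4)=65v_0.
$$
Finally, $v([0,w_0]\times[0,1])$ is binomial with mean $4v_0$. By Chebyshev's inequality, the event
$$
\mathcal G=\{N_0\le v_0/2,\ \ v([0,w_0]\times[0,1])\ge2v_0,\ \ W\le\alpha s/8\}
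$$
satisfies $\mathbb P(\mathcal G^c)\le C/s$.

Define
$$
k=\Big\lfloor v_0+Y-\frac{W+b/D}{1-\alpha}\Big\rfloor.
$$
On $\mathcal G$,
$$
v(S_{h_0})\le v_0/2\le k\le3v_0/2\le v(S_1).
$$
Almost surely, $v(S_h)$ increases with $h$ in unit jumps. Some $h$ therefore has $v(S_h)=k$. This set satisfies (A.13), because
$$
(1-\alpha)k\le\alpha s+Y-W-b/D.
$$
On $\mathcal G$, the maximizer consequently has
$$
\mathrm{FDP}-\alpha\ge\frac{(1-\alpha)(k-v_0)}{s+k}
\ge\frac{(1-\alpha)Y}{s+2v_0}-\frac{W+b/D+1}{s}.
$$
Off $\mathcal G$, we use $\mathrm{FDP}-\alpha\ge-1$ and
$$
\mathbb E[Y;\mathcal G^c]\le\{\mathbb EN_0^2\ \mathbb P(\mathcal G^c)\}^{1/2}\le C\sqrt s.
$$
Taking expectations and using $b/(Ds)\le c\omega$, we obtain
$$
\mathrm{FDR}-\alpha\ge c_1\frac{\mathbb EY}{s}-\frac{C_2}{\sqrt s}-c\omega.\tag{A.14}
$$

#### C.2.3 The gain from optimizing the blocks

Let $N$ be the binomial number of distinct null points in one block. By (A.1), $\mathbb EY\ge c_0\ell\,\mathbb E\psi(N)$. If $\bar n\ge8$, Chebyshev's inequality gives $\mathbb P(N\ge\bar n/2)\ge1/2$. If $\bar n<8$, then $\mathbb P(N\ge1)\ge1-e^{-\bar n}\ge\bar n/9$. In both cases, for a universal $c'>0$,
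$$
\mathbb EY\ge c'\ell\bar n\,g(\min\{1,1/\bar n\}).
$$
Here $\ell\bar n\ge v_0/16$ and $1/\bar n\ge(1-\alpha)DL/r$. By (A.9), $c_1\mathbb EY/s\ge c_2\omega$. The constants $c_2$ and $C_2$ depend only on $\alpha$, and not on the choices of $c$, $s_*$ and $J_0$.

Choose $c\le c_2/4$. If $x(r)=1$, then $s\omega^2\ge s_*$. Otherwise, (A.11) gives $s\omega^2\ge\frac12\log(eJ/D)$. Large $s_*$ and $J_0$ thus ensure that $C_2/\sqrt s\le c_2\omega/2$. By (A.14),
$$
\mathrm{FDR}-\alpha\ge c_2\omega/4\ge c\omega.\qquad\square
$$

*Proof of Corollary 1.* The two bounds follow from (4) and from Theorem 2 with $b=0$. By (2), $\omega(r)\to0$ if and only if $DL/r\to0$. Both this condition and the stated one force $r/D\to\infty$. They are then equivalent, because $\log(eJ/D)=L+\log(r/D)$. □

### C.3 Proof of Theorem 3

(i) Fix $\lambda\in\Lambda$ and $\theta>0$. Lemma 2 and Hölder's inequality give
$$
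\log\mathbb Ee^{\theta Z/(2D)}\le\frac1D\sum_{d=1}^D\log\mathbb Ee^{\theta H_{m_d}(\lambda)}.
$$
Apply Markov's inequality and pass to the infimum in the definition of $b_\lambda$. This gives $\mathbb P(Z>b_\lambda)\le\delta/|\Lambda|$. The same bound holds for the simulated constants in Remark 3, since each $Z_{di}$ exceeds the corresponding largest copy with probability at most $1/(K+1)$.

By a union bound, with probability at least $1-\delta$,
$$
V(S)\le\widehat V(S)+\lambda A(S)+b_\lambda\qquad\text{for all }S\in\mathcal L\text{ and }\lambda\in\Lambda.
$$
On this event, the selected set has $\mathrm{FDP}\le\alpha-\delta$. Hence $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$ and $\mathrm{FDR}\le\alpha$.

(ii) Put $r=R(S)$, and choose $\lambda$ as in Section C.1.3. Since $\omega(r)\ge x(r)\ge D/J$, we have $\lambda\in\Lambda$ and $\delta\le\omega(r)$. Also $|\Lambda|\le eJ/D$, so (A.11) gives
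$$
D\log(|\Lambda|/\delta)\le2D\log(eJ/D)\le16\lambda^2r.
$$
Take $\theta=\lambda/108$ in the definition of $b_\lambda$. By (A.10), $b_\lambda\le C\lambda r$. Therefore $M(A(S))\le\lambda\{A(S)+Cr\}$, and the claim follows from $\lambda\le\omega(r)$. □

*Proof of Corollary 2.* By (A.4), $\mathbb EA(S_J)\le2r_J$ and $\mathbb EB(S_J)\le r_J$. By Assumption 3 and the Cauchy–Schwarz inequality, each count has variance at most $D$ times its mean. Since $D/r_J\to0$,
$$
\frac{R(S_J)}{r_J}\xrightarrow{P}1,\qquad
\frac{A(S_J)}{R(S_J)}\le2+o_p(1),\qquad
\frac{\widehat V(S_J)}{R(S_J)}\le\alpha'+o_p(1).
$$
The growth condition on $r_J$ also gives $x(R(S_J))\xrightarrow{P}0$. By Theorem 3(ii), $S_J$ satisfies the calibrated constraint with probability tending to one. On that event, the maximizer makes at least $R(S_J)$ discoveries. □

## References

[1] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5):2055–2085, 2015.

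[2] Z. Chi. False discovery rate control with multivariate p-values. *Electronic Journal of Statistics*, 2:368–411, 2008.

[3] E. G. Coffman, Jr. and P. W. Shor. A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. *SIAM Journal on Discrete Mathematics*, 4(1):48–57, 1991.

[4] J. Y. Dai, J. L. Stanford, and M. LeBlanc. A multiple-testing procedure for high-dimensional mediation hypotheses. *Journal of the American Statistical Association*, 117(537):198–213, 2022.

[5] L. Deng, K. He, and X. Zhang. Joint mirror procedure: Controlling false discovery rate for identifying simultaneous signals. arXiv:2304.10866, 2023.

[6] J. Ding and X. Zhu. AMDP: An adaptive detection procedure for false discovery rate control in high-dimensional mediation analysis. *Advances in Neural Information Processing Systems*, 36, 2023.

[7] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *The Annals of Statistics*, 47(5):2440–2471, 2019.

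[8] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.

[9] E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *The Annals of Statistics*, 48(6):3465–3487, 2020.

[10] L. Lei and W. Fithian. AdaPT: An interactive procedure for multiple testing with side information. *Journal of the Royal Statistical Society: Series B*, 80(4):649–679, 2018.

[11] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9(2):161–187, 1989.

[12] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*, 2015.

[13] Y. Liu and X. Lin. A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211, 2026.

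[14] Z. Liu, J. Shen, R. Barfield, J. Schwartz, A. A. Baccarelli, and X. Lin. Large-scale hypothesis testing for causal mediation effects with applications in genome-wide epigenetic studies. *Journal of the American Statistical Association*, 117(537):67–81, 2022.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] W. T. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. *Transactions of the American Mathematical Society*, 307:109–125, 1988.

[17] A. Roy and X. Zhang. Powerful large-scale inference in high dimensional mediation analysis. arXiv:2402.13933, 2024.

[18] P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6(2):179–200, 1986.

[19] Y. Xu and K. C. G. Chan. Two-stage adaptive testing of large-scale mediation hypotheses. arXiv:2607.17579, 2026.

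[20] S. D. Zhao and Y. T. Nguyen. Nonparametric false discovery rate control for identifying simultaneous signals. *Electronic Journal of Statistics*, 14(1):110–142, 2020.
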